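\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,float,algorithm,algorithmic}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmo}{\operatorname{lmo}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[An Optimal Frank-Wolfe Algorithm for Variational Inequalities]{An Optimal Frank-Wolfe Algorithm for Nondegenerate\\ Strongly Monotone Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many linear minimizations are needed, independently of the dimension, to solve a strongly monotone variational inequality with a nondegenerate solution. Nondegeneracy means that the solution is the center of a ball of radius $\rho$ in its face, and that the feasible set bends away from this face with modulus $\alpha$. It holds for almost every problem over a semialgebraic set. For a $\mu$-strongly monotone, $L$-Lipschitz operator and a set of diameter $D$, the deterministic complexity is
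\[
\Theta\Bigl(\frac{L^2}{\mu\alpha}\,\frac{D^2}{\rho^2}\,\log^2\frac1\eps\Bigr)\qquad\text{as }\eps\to0 .
\]
It is attained by a Frank-Wolfe type method that stores a constant number of vectors and evaluates the operator $\mathcal{O}((L/\mu)\log(1/\eps))$ times. The lower bound allows unlimited memory and full knowledge of the operator. Hence a dimension-free linear rate is impossible. For $\alpha\le\mu$, variational inequalities are harder than minimization by a factor of order $L/\mu$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Let $\V\subset\R^n$ be compact and convex, and let $g$ be a $\mu$-strongly monotone, $L$-Lipschitz operator with condition number $\gamma=L/\mu$. This paper is about the variational inequality problem (VIP)
\begin{equation}\label{VI}
\text{find}\quad x^*\in\V\quad\text{such that}\quad \ip{g(x^*)}{x-x^*}\ge0\quad\text{for all }x\in\V,
\end{equation}
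when $\V$ is available only through a linear minimization oracle (LMO). This oracle maps a vector $c$ to some point $\lmo(c)\in\arg\min_{x\in\V}\ip{c}{x}$. For traffic flows it computes shortest paths, and for positive semidefinite matrices of unit trace it computes one eigenvector.

With projections, $\mathcal{O}(\gamma\log(1/\eps))$ steps solve \eqref{VI} to accuracy $\eps$ \cite{NS}. Rahimi Baghbadorani, Mohajerin Esfahani and Grammatico \cite{RMG} replaced each projection by an inner Frank-Wolfe (FW) loop and stated an overall bound of $\mathcal{O}(\log^2(1/\eps))$. They assume that every subproblem has an interior solution, and they regard the inner loop as the main weakness of their method. Some geometric assumption is unavoidable, because general sets of high dimension require a power of $1/\eps$ many calls \cite{Jaggi,Lan}. This leaves two questions. Can the squared logarithm be achieved when the solution is on the boundary? And is the second logarithm merely the result of nesting two loops?

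The closest results are the following.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item \textbf{FW with prescribed stepsizes \cite{Hammond}:} The iteration
\[
x_{k+1}=x_k+\eta_k\bigl(\lmo(g(x_k))-x_k\bigr)
\]
converges for smooth monotone operators and vanishing, nonsummable steps \cite{Hough}. Sublinear rates are known on strongly convex sets \cite{Hough} and on polytopes \cite{Harks}.

\item \textbf{FW for saddle points \cite{Gidel,Chen}:} Gidel, Jebara and Lacoste-Julien prove a linear rate for interior solutions and for polytopes, provided the two players are weakly coupled. The bound in \cite{RMG} rests on this theorem, and we use neither result. Without such conditions, the bounds in \cite{Chen} are polynomial in $1/\eps$.

\item \textbf{Linear rates on particular sets:} For minimization, linear rates are known for interior solutions \cite{GM}, strongly convex sets with a nonvanishing gradient \cite{LP}, and polytopes \cite{LJ}. Garber \cite{Garber1,Garber2} obtains them on the spectrahedron, whose boundary is flat in some directions and curved in others, with methods designed for that set.

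\item \textbf{Cutting planes \cite{HWP}:} Halbey, Welzel and Pokutta minimize a convex function over any compact convex set with $\mathcal{O}(n^2\log n\log(n/\eps))$ LMO calls. They remove a second logarithm by reusing past answers, but their bound depends on the dimension.

\item \textbf{Nonsmooth minimization \cite{DJ}:} An LMO is a subgradient oracle for a support function. For nonsmooth functions with quadratic growth and a smooth active manifold, Davis and Jiang prove a local, dimension-free bound of $\mathcal{O}(\log^3(1/\eps))$ calls. One of these logarithms pays for a line search.

\item \textbf{Lower bounds \cite{Jaggi,Lan,GL}:} These bounds for LMO methods are powers of $1/\eps$, and their instances degenerate as $\eps\to0$. They do not exclude a linear rate for nondegenerate solutions.
\end{enumerate}

\begin{table}[H]
\centering
\caption{Number of LMO calls as $\eps\to0$. The first three rows omit problem constants.}
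\begin{tabular}{l c}\hline
Setting & LMO calls\\ \hline
Weakly coupled saddle point, interior or polytope \cite{Gidel} & $\mathcal{O}(\log(1/\eps))$\\
VIP with interior subproblem solutions, as stated in \cite{RMG} & $\mathcal{O}(\log^2(1/\eps))$\\
Minimization over any set \cite{HWP} & $\mathcal{O}(n^2\log n\log(n/\eps))$\\[2pt]
Nondegenerate VIP (this paper) & $\Theta\bigl(\frac{L^2D^2}{\mu\alpha\rho^2}\log^2(1/\eps)\bigr)$\\[4pt]
Nondegenerate minimization with $\alpha\le\mu$ (this paper) & $\Theta\bigl(\frac{LD^2}{\alpha\rho^2}\log^2(1/\eps)\bigr)$\\[3pt] \hline
\end{tabular}
\end{table}

\textbf{Contribution.} We answer both questions under a nondegeneracy condition at the solution (Assumption~\ref{as:face}), which is generic on semialgebraic sets. Theorem~\ref{th:upper} achieves the squared logarithm from any feasible start. It needs no interior solution, no weak coupling and no knowledge of the optimal face, and its bound depends neither on $n$ nor on the dimension of that face. Theorem~\ref{th:lower} shows that every deterministic algorithm pays the second logarithm. The leading terms of the two bounds agree in all of $L,\mu,\alpha,D,\rho$, up to an absolute constant. Our method also matches the $\mathcal{O}(\gamma\log(1/\eps))$ operator evaluations of projection methods, which is the optimal order \cite{ZHZ}.

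\textbf{Roadmap.} Section~\ref{sec:prelim} contains the assumptions and auxiliary results. Section~\ref{sec:upper} presents and analyzes the algorithm, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:disc} discusses the scope of the results.

\textbf{Notation.} Norms are Euclidean and logarithms are natural. We put $c^*:=g(x^*)$. For the subspace $E$ introduced below, $v_E$ and $v_\perp$ are the components of $v$ in $E$ and $E^\perp$. The LMO may break ties arbitrarily.

\section{Assumptions and Technical Preliminaries}\label{sec:prelim}

\begin{assumption}[Operator regularity]\label{as:op}
The set $\V$ is compact and convex, with diameter at most $D$. For all $x,y\in\R^n$,
\[
\|g(x)-g(y)\|\le L\|x-y\|,\qquad \ip{g(x)-g(y)}{x-y}\ge\mu\|x-y\|^2 .
\]
\end{assumption}

It follows that
\begin{equation}\label{coco}
\|g(x)-g(y)\|^2\le\ell\,\ip{g(x)-g(y)}{x-y}
\end{equation}
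with $\ell=\gamma L$. If $g$ is a gradient, the Baillon--Haddad theorem gives \eqref{coco} with $\ell=L$.

\begin{assumption}[Nondegenerate solution]\label{as:face}
There are a subspace $E$ and constants $\rho\in(0,D]$, $\alpha\in(0,L]$ with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item Flat directions: $x^*+e\in\V$ for all $e\in E$ with $\|e\|\le\rho$.
\item Curved directions: $\ip{c^*}{x-x^*}\ge\alpha\|(x-x^*)_\perp\|^2$ for all $x\in\V$.
\end{enumerate}
\end{assumption}

Note that $c^*\perp E$, and that the assumption persists when $\rho$ or $\alpha$ is decreased. Algorithms are not given $E$.

\begin{remark}[Examples]
An interior solution corresponds to $E=\R^n$, and a strongly convex set with $c^*\neq0$ to $E=\{0\}$. On a polytope, the assumption is strict complementarity. On the spectrahedron $\{X\succeq0:\operatorname{tr}X=1\}$ it follows from strict complementarity, with $\rho$ the least positive eigenvalue of the solution and any $\alpha\le L$ up to half the eigengap of $c^*$.
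\end{remark}

The next proposition shows that the assumption describes the typical case. It is a variant of known genericity results \cite{DIL}, and we include its short proof.

\begin{proposition}[Genericity]\label{pr:generic}
Let Assumption~\ref{as:op} hold and let $\V$ be semialgebraic. For Lebesgue-almost every $\xi\in\R^n$, the VIP with operator $g+\xi$ satisfies Assumption~\ref{as:face}.
\end{proposition}
\begin{proof}
Let $h(c)=\min_{x\in\V}\ip{c}{x}$, and let $F(c)$ be the set of minimizers. Partition $\R^n$ into finitely many semialgebraic $C^2$ manifolds $\mathcal M$ on each of which $h$ is $C^2$ \cite{vdD}. For $c\in\mathcal M$, let $E(c)$ be the normal space of $\mathcal M$ at $c$. If $x\in F(c)$, the $D$-Lipschitz function $h_x=h-\ip{\cdot}{x}$ attains its maximum $0$ at $c$. Thus the tangential component of $x$ is the gradient of $h|_{\mathcal M}$ at $c$, and $F(c)$ lies in a translate of $E(c)$.

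Call a pair $(x,c)$ bad if $x$ lies on the boundary of $F(c)$ within this translate. The bad pairs form a semialgebraic set whose fiber over $c\in\mathcal M$ has dimension less than $n-\dim\mathcal M$. This set therefore has dimension less than $n$, and its image under the Lipschitz map $(x,c)\mapsto c-g(x)$ is null.

For $\xi$ outside this image, the solution $x$ and $c=g(x)+\xi$ do not form a bad pair. This is property (i) with $E=E(c)$. For a small tangent vector $u$, the point $c+u$ is within $\mathcal{O}(\|u\|^2)$ of $\mathcal M$, so $h_x(c+u)\ge-C\|u\|^2$ for some $C>0$. Since $h_x$ is Lipschitz, this holds for all tangent $u$ after enlarging $C$. Hence $\ip{c}{z-x}\ge-\ip{u}{z-x}-C\|u\|^2$ for $z\in\V$. The choice $u=-(z-x)_\perp/(2C)$ gives (ii).
\end{proof}

Replacing $\V$ by $\V/D$ and $g$ by $g(D\,\cdot)/(LD)$, we assume $L=D=1$ until the end of Section~\ref{sec:upper}, except in the statements of Theorem~\ref{th:upper} and Remark~\ref{rm:gap}. Our algorithms commute with translations, so in their analysis we also take $x^*=0$. Then $\|x\|\le1$ on $\V$.

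\begin{lemma}[LMO near the solution]\label{lm:lmo}
Let $v\in\R^n$, $x\in\V$, $\tau\ge0$ and $z=\lmo(c^*+v)$. Then
\begin{gather}
\ip{c^*+v}{x}\ge\ip{v_E}{x}-\frac{\|v_\perp\|^2}{4\alpha},\label{L1}\\
\ip{c^*+v}{x}\le\tau\quad\Longrightarrow\quad\|x_\perp\|\le\frac{\|v_\perp\|}{\alpha}+\sqrt{\frac{\tau+\|v_E\|}{\alpha}},\label{L2}\\
\ip{c^*+v}{z}\le0,\qquad \ip{v_E}{z}\le-\rho\|v_E\|+\frac{\|v_\perp\|^2}{4\alpha}.\label{L3}
\end{gather}
\end{lemma}
\begin{proof}
By Assumption~\ref{as:face}(ii), $\ip{c^*+v}{x}\ge\alpha\|x_\perp\|^2-\|v_\perp\|\|x_\perp\|+\ip{v_E}{x}$. This gives \eqref{L1} and \eqref{L2}. Comparing $z$ with the ball in Assumption~\ref{as:face}(i) gives $\ip{c^*+v}{z}\le-\rho\|v_E\|$. Together with \eqref{L1}, this proves \eqref{L3}.
\end{proof}

\begin{lemma}[Geometric steps]\label{lm:geo}
If $\|d\|\le b$, $\|e\|\le2$ and $\ip{d}{e}\le-\rho\|d\|+\rho b/4$, then
\[
\bigl\|d+\tfrac{\rho b}{8}e\bigr\|\le\bigl(1-\tfrac{\rho^2}{16}\bigr)b .
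\]
For $b_j=(1-\rho^2/16)^jb_0$, the stepsizes $\rho b_j/8$ sum to $2b_0/\rho$.
\end{lemma}
\begin{proof}
The squared norm is at most $\|d\|^2-\rho^2b\|d\|/4+\rho^2b^2/8$. This expression is convex in $\|d\|\in[0,b]$ and is at most $(1-\rho^2/8)b^2$ at both endpoints. The sum is a geometric series.
\end{proof}

\begin{lemma}[Classical FW rate, {\cite[Theorem~1]{Jaggi}}]\label{lm:fw}
Let $\varphi$ be convex with a $\beta$-Lipschitz gradient. After $N\ge1$ FW steps with stepsizes $2/(j+2)$, $j=0,1,\dots$, the iterate $s$ satisfies $\varphi(s)-\min_\V\varphi\le2\beta/(N+2)$.
\end{lemma}

\section{Proposed Frank-Wolfe Algorithm and Convergence Analysis}\label{sec:upper}
Problem \eqref{VI} asks for a pair $(x,c)$ such that $c=g(x)$ and $x$ minimizes $\ip{c}{\cdot}$ over $\V$. Our outer loop handles the first condition and passes the second to a subroutine. Given $a,\theta\in(0,1]$, a radius $r$ and an input $(c,y)$ with
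\begin{equation}\label{input}
\|c-c^*\|\le r,\qquad\|y-x^*\|\le r,
\end{equation}
the subroutine must return $\hat c\in\R^n$ and $s\in\V$ such that
\begin{equation}\label{oracle}
\|\hat c-c^*+a(s-x^*)\|^2\le\|c-c^*\|^2+a^2\|y-x^*\|^2+a\theta r^2 .
\end{equation}
Since $\ip{c-c^*}{\lmo(c)-x^*}\le0$, the \emph{plain oracle} $(\hat c,s)=(c,\lmo(c))$ satisfies \eqref{oracle} when $a\le\theta r^2$. Such a small dual step $a$ gives only a sublinear rate. The obstacle is that $\lmo(c)$ can be far from $x^*$ along $E$, however accurate $c$ is.

Algorithm~\ref{alg:face} cancels this component without knowing $E$, and so permits $a=\alpha$. Its first phase removes the $E$-component of $c$ by subgradient steps of geometrically decreasing length, as in \cite{Goffin}. Its second phase is classical FW. Its third phase contracts the $E$-component of $s-y$ geometrically, an idea related to the tangent descent of Davis and Jiang \cite{DJ}.

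\begin{algorithm}[H]
\caption{FW-face oracle for \eqref{oracle}}\label{alg:face}
\begin{algorithmic}[1]
\STATE Given $c,y,r,\theta$, set $\zeta=\alpha\theta/8$ and $M=\lceil100/(\alpha\rho\zeta)\rceil$.
\STATE \textbf{Phase 1.} Set $\hat c=c$ and $b=r$. While $b>Mr^2$:
\STATE \quad $z=\lmo(\hat c)$, \quad $\hat c\leftarrow\hat c+\frac{\rho b}{8}(z-y)$, \quad $b\leftarrow(1-\frac{\rho^2}{16})b$.
\STATE \textbf{Phase 2.} Set $s=\lmo(\hat c)$. For $j=0,\dots,M^{13}-1$:
\STATE \quad $z=\lmo\bigl(\hat c+M^{12}r^2(s-y)\bigr)$, \quad $s\leftarrow s+\frac{2}{j+2}(z-s)$.
\STATE \textbf{Phase 3.} Set $b=M^{-5}$. While $b>\zeta r$:
\STATE \quad $z=\lmo\bigl(\hat c+\frac{M^2r^2}{b}(s-y)\bigr)$, \quad $s\leftarrow s+\frac{\rho b}{8}(z-s)$, \quad $b\leftarrow(1-\frac{\rho^2}{16})b$.
\STATE \textbf{output:} $(\hat c,s)$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[FW-face oracle]\label{pr:face}
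Let $r\le M^{-7}$ and let \eqref{input} hold. The output of Algorithm~\ref{alg:face} satisfies $s\in\V$, $\|s-x^*\|\le Mr$, and \eqref{oracle} with $a=\alpha$. The number of LMO calls is at most $M^{13}+3+32\rho^{-2}\log(1/r)$.
\end{proposition}
\begin{proof}
Each while loop makes at most $1+16\rho^{-2}\log(1/r)$ calls, and $s$ is a convex combination of LMO answers. We use $1/(\alpha\rho\zeta)\le M/100$ and $\alpha,\rho,\zeta\le1$ throughout. Write $v=\hat c-c^*$.

\emph{Phase 1.} We show by induction that
\[
\|v_E\|\le b,\qquad\|(\hat c-c)_\perp\|\le\zeta r/2 .
\]
Both bounds hold at the start, and the second gives $\|v_\perp\|\le2r$. By \eqref{L3} and $b>Mr^2$,
\[
\ip{v_E}{z-y}\le-\rho\|v_E\|+r^2/\alpha+br\le-\rho\|v_E\|+\rho b/4 .
\]
Lemma~\ref{lm:geo} with $e=(z-y)_E$ preserves the first bound. By \eqref{L2} with $\tau=0$ and $b\le r$,
\[
\|(z-y)_\perp\|\le2r/\alpha+\sqrt{r/\alpha}+r\le4\sqrt r/\alpha .
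\]
The stepsizes sum to at most $2r/\rho$. Hence $\|(\hat c-c)_\perp\|\le8r^{3/2}/(\alpha\rho)\le\zeta r/2$ after the step, which closes the induction. From now on $\hat c$ is fixed, and
\begin{equation}\label{ph1}
\|v_E\|\le Mr^2,\qquad\|v_\perp\|\le2r,\qquad\|v\|\le\|c-c^*\|+\zeta r .
\end{equation}

\emph{Phase 2.} This is FW for $\varphi(x)=\ip{\hat c}{x}+\frac\beta2\|x-y\|^2$ with $\beta=M^{12}r^2$. Lemma~\ref{lm:fw} and $\varphi(0)\le\beta r^2/2$ give $\varphi(s)\le3r^2/M$. By \eqref{L1} and \eqref{ph1}, $\ip{\hat c}{s}\ge-Mr^2-r^2/\alpha\ge-2Mr^2$. At the end of the phase we therefore have
\begin{equation}\label{ph2}
\ip{\hat c}{s}\le\frac{3r^2}{M},\qquad\|s-y\|^2\le\frac{5Mr^2}{\beta}\le M^{-10}.
\end{equation}

\emph{Phase 3.} Let $d=(s-y)_E$, and let $\Sigma\le2M^{-5}/\rho$ be the sum of the stepsizes used so far in this phase. We show by induction that
\begin{equation}\label{ph3}
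\|d\|\le b,\qquad\ip{\hat c}{s}\le3r^2/M+M^4r^2\,\Sigma .
\end{equation}
Both bounds hold at the start by \eqref{ph2}. The second implies $\ip{\hat c}{s}\le5r^2/(\rho M)\le\zeta r^2$, so \eqref{L2} gives
\begin{equation}\label{perp}
\|s_\perp\|\le2r/\alpha+r\sqrt{2M/\alpha}\le Mr/5 .
\end{equation}
Inside the loop $r<b/\zeta$, and thus $\|s-y\|\le b+Mr\le M^2b$. Put $\lambda=M^2r^2/b$. The vector $\lambda(s-y)$ added to $\hat c$ in the query has norm at most $M^4r^2\le r$.

The first part of \eqref{L3} now gives $\ip{\hat c}{z}\le M^4r^2$, which preserves the second bound in \eqref{ph3}. The second part of \eqref{L3} gives
\[
\ip{v_E+\lambda d}{z}\le-\rho\|v_E+\lambda d\|+\frac{9r^2}{4\alpha}.
\]
By \eqref{ph1}, it follows that $\ip{d}{z}\le-\rho\|d\|+3Mr^2/\lambda=-\rho\|d\|+3b/M$. Therefore
\[
\ip{d}{z-s}=\ip{d}{z}-\|d\|^2-\ip{d}{y}\le-\rho\|d\|+3b/M+br\le-\rho\|d\|+\rho b/4 ,
\]
and Lemma~\ref{lm:geo} with $e=(z-s)_E$ preserves the first bound in \eqref{ph3}.

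\emph{Output.} At termination $\|s_E\|\le\|y\|+\zeta r$, so \eqref{perp} gives $\|s\|\le Mr$. Moreover, $\ip{v}{s}=\ip{\hat c}{s}-\ip{c^*}{s}\le\zeta r^2-\alpha\|s_\perp\|^2$. Together with \eqref{ph1}, this yields
\[
\|v+\alpha s\|^2\le\|v\|^2+\alpha^2\|s_E\|^2+2\alpha\zeta r^2\le\|c-c^*\|^2+\alpha^2\|y\|^2+8\zeta r^2 .
\]
This is \eqref{oracle}, because $8\zeta=\alpha\theta$.
\end{proof}

The outer loop combines an extragradient step in $x$ \cite{Korp} with forward-backward steps in the dual variable $c$ \cite{Tseng}. As in sliding methods \cite{LZ}, one operator value serves for $K$ dual steps.

\begin{algorithm}[H]
\caption{Primal-dual FW algorithm for the VIP}\label{alg:main}
\begin{algorithmic}[1]
\STATE Given $x$, radii $r>r_{\rm end}>0$, a step $a>0$ and an integer $K\ge1$ with $aK\le1$.
\STATE Set $\Gamma=\max\{\gamma,\ell/(aK)\}$, $\theta=1/(800\Gamma)$ and $(c_0,y_0)=(g(x),x)$.
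\WHILE{$r>r_{\rm end}$}
\FOR{$j=1,\dots,K$}
\STATE Get $(\hat c,s)$ from the oracle with input $(c_{j-1},y_{j-1},r,\theta)$.
\STATE $y_j=\bigl(2x-g(x)+\hat c+as\bigr)/(2+a)$, \quad $c_j=\hat c+a(s-y_j)$.
\ENDFOR
\STATE $x\leftarrow x-\frac12\bigl(g(\bar y)-\bar c\bigr)$, where $(\bar c,\bar y)=\frac1K\sum_{j=1}^K(c_j,y_j)$.
\STATE $(c_0,y_0)\leftarrow(c_K,y_K)$, \quad $r\leftarrow(1-\frac1{100\Gamma})r$.
\ENDWHILE
\STATE \textbf{output:} $x$ and the last point $s$.
\end{algorithmic}
\end{algorithm}

We measure progress by
\[
H_j:=\|c_j-c^*\|^2+a^2\|y_j-x^*\|^2,\qquad\Psi:=2\|x-x^*\|^2+\frac{H_0}{aK}.
\]

\begin{proposition}[Contraction of $\Psi$]\label{pr:outer}
Suppose that $\|x-x^*\|\le\sqrt{aK}\,r/4$ at the start, and that the oracle satisfies \eqref{oracle} whenever its input satisfies \eqref{input}. Then every input satisfies \eqref{input}, and $\Psi\le r^2/4$ before and after every outer iteration.
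\end{proposition}
\begin{proof}
At the start $\Psi\le4\|x\|^2/(aK)\le r^2/4$ and $\|y_0\|\le r$. Assume that $\Psi\le r^2/4$ and $\|y_0\|\le r$ before some outer iteration. We mark values after it by $+$, and put $v_j=c_j-c^*$, $\bar v=\bar c-c^*$ and $\tau=\theta r^2$.

\emph{Inputs.} The inner update gives $c_j+ay_j=\hat c+as$ and
\begin{equation}\label{yj}
y_j=x-\tfrac12\bigl(g(x)-c_j\bigr)=q+\tfrac12v_j,\qquad q:=x-\tfrac12\bigl(g(x)-c^*\bigr).
\end{equation}
As long as \eqref{input} holds, \eqref{oracle} reads
\begin{equation}\label{Hj}
H_j+2a\ip{v_j}{y_j}\le H_{j-1}+a\tau .
\end{equation}
By \eqref{yj}, $-2\ip{v_j}{y_j}\le\|q\|^2\le\frac94\|x\|^2\le\frac9{32}r^2$. Since $H_0\le r^2/4$ and $aK\le1$, we get $H_j\le(\frac14+\frac9{32}+\frac1{800})r^2\le(\frac34r)^2$. Hence $\|v_j\|\le\frac34r$ and $\|y_j\|\le\|q\|+\frac38r\le0.99r$. By induction on $j$, all inputs satisfy \eqref{input}, and $\|y_K\|\le r^+$.

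\emph{Descent.} Define
\[
I=\ip{g(\bar y)-c^*}{\bar y},\qquad\delta=\|x-\bar y\|,\qquad W=\frac1K\sum_{j=1}^K\|v_j-\bar v\|^2 .
\]
By \eqref{yj}, the average of $\ip{v_j}{y_j}$ is $\ip{\bar v}{\bar y}+W/2$. Summing \eqref{Hj} gives
\[
\frac{H_K-H_0}{aK}\le-2\ip{\bar v}{\bar y}-W+\tau .
\]
Also $x^+-\bar y=\frac12(g(x)-g(\bar y))$ has norm at most $\delta/2$, so
\[
\|x^+\|^2=\|x\|^2-\ip{g(\bar y)-\bar c}{\bar y}-\delta^2+\|x^+-\bar y\|^2\le\|x\|^2-I+\ip{\bar v}{\bar y}-\tfrac34\delta^2 .
\]
Combining the last two displays, we obtain
\begin{equation}\label{descent}
\Psi^+\le\Psi-\Delta+\tau,\qquad\Delta:=2I+\tfrac32\delta^2+W .
\end{equation}

\emph{Comparison of $\Psi^+$ with $\Delta$.} Let $A$ and $Y$ be the averages of $\|v_j\|^2$ and $\|y_j\|^2$ over $1\le j\le K$. By \eqref{Hj}, $H_K\le H_j+aK(A+Y+\tau)$ for each such $j$. Averaging over $j$ gives
\[
\frac{H_K}{aK}\le\frac{2A}{aK}+2Y+\tau .
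\]
Since $\bar c=g(x)-2(x-\bar y)$, we have $\|\bar v\|\le\|g(\bar y)-c^*\|+3\delta$. With \eqref{coco} and $\|\bar y\|^2\le\gamma I$, it follows that
\[
A\le2\ell I+18\delta^2+W,\qquad Y\le\gamma I+W/4,\qquad2\|x^+\|^2\le4\gamma I+\delta^2 .
\]
As $\ell\ge1$, these bounds give $\Psi^+\le\Gamma(10I+37\delta^2+3W)+\tau\le25\Gamma\Delta+\tau$. Put $t=1/(100\Gamma)$. Then \eqref{descent} yields
\[
(1+4t)\Psi^+\le\Psi+2\tau\le(1+t)r^2/4 .
\]
Since $(1+t)/(1+4t)\le(1-t)^2$ for $t\le1/7$, we conclude that $\Psi^+\le(r^+)^2/4$.
\end{proof}

The complete method runs Algorithm~\ref{alg:main} twice, first with the plain oracle and then with the FW-face oracle.

\begin{theorem}[VIP-convergence via the FW-face oracle]\label{th:upper}
There are an absolute constant $C$ and a polynomial $P$ in $(\gamma,L/\alpha,D/\rho)$ with the following property. Under Assumptions~\ref{as:op} and~\ref{as:face}, for every $0<\eps\le D/P$, the method returns $s\in\V$ with $\|s-x^*\|\le\eps$. It stores $\mathcal{O}(1)$ vectors, evaluates $g$ at most $C\gamma\log(D/\eps)$ times, and makes at most
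\begin{equation}\label{bound}
C\,\frac{L^2}{\mu\alpha}\,\frac{D^2}{\rho^2}\,\log^2\frac D\eps+P\log\frac D\eps
\end{equation}
LMO calls. If $g$ is a gradient, another choice of parameters gives the LMO bound \eqref{bound} with $L^2/(\mu\alpha)$ replaced by $\max\{L/\mu,L/\alpha\}$.
\end{theorem}

\begin{remark}[Gap function and unknown geometry]\label{rm:gap}
Let $f(x)=\sup_{y\in\V}\{\ip{g(y)}{x-y}+\frac\mu2\|x-y\|^2\}$ be the gap function used in \cite{NS,RMG}, and let $G(x)=\ip{g(x)}{x-\lmo(g(x))}$. Strong monotonicity and \eqref{VI} give, for $x\in\V$,
\[
\tfrac\mu2\|x-x^*\|^2\le f(x)\le G(x)\le\bigl(\|g(x)\|+LD\bigr)\|x-x^*\| .
\]
So the squared logarithm also governs both gaps.

The computable certificate $G$ removes the need to know $\rho$ and $\alpha$. Fix $x_0\in\V$. For $j=0,1,\dots$, run the method with $(\rho,\alpha)=2^{-j}(D,L)$ and accuracy $\min\{D/P,\ \mu\eps^2/(2\|g(x_0)\|+4LD)\}$, and stop when $G(s)\le\mu\eps^2/2$. Each run has a predetermined length and a feasible output, and the test succeeds at the first valid guess at the latest. By Proposition~\ref{pr:generic}, this one algorithm solves almost every problem over any compact convex semialgebraic set with $\mathcal{O}(\log^2(1/\eps))$ LMO calls.
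\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
The second run uses $\ell=\gamma$, $a=\alpha$ and $K=\lfloor1/\alpha\rfloor$, so that $\Gamma\le2\gamma$. Let $M=\mathcal{O}(\Gamma/(\alpha^2\rho))$ be the resulting constant of Algorithm~\ref{alg:face}. We take $P\ge M^8$, so $\eps\le M^{-8}$.

The first run starts at any point of $\V$, with
\[
r=4,\qquad r_{\rm end}=M^{-8},\qquad K=\lceil800\gamma M^{16}\rceil,\qquad a=1/K .
\]
In this run $\Gamma=\gamma$ and $a\le\theta r^2$, so the plain oracle satisfies \eqref{oracle}. By Proposition~\ref{pr:outer}, the run returns $x$ with $\|x\|\le M^{-8}$. It takes $\mathcal{O}(\gamma\log M)$ outer iterations and $\mathcal{O}(\gamma^2M^{16}\log M)$ LMO calls.

The second run starts at this $x$, with $r=M^{-7}$ and $r_{\rm end}=\eps/(2M)$. Since $M^{-8}\le\sqrt\alpha\,M^{-7}/4$, Propositions~\ref{pr:face} and~\ref{pr:outer} apply. The last oracle call has $r\le\eps/M$, so $\|s\|\le\eps$. There are $\mathcal{O}(\Gamma\log(1/\eps))$ outer iterations. Each evaluates $g$ twice and makes $\mathcal{O}\bigl(K(M^{13}+\rho^{-2}\log(1/\eps))\bigr)$ LMO calls. As $\Gamma K\le2\gamma/\alpha$, this proves \eqref{bound} for a large enough polynomial $P$. The averages $\bar c,\bar y$ are running sums, so $\mathcal{O}(1)$ vectors suffice.

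If $g$ is a gradient, use $\ell=1$ and $K=1$ in the second run. Then $\Gamma K=\max\{\gamma,1/\alpha\}$, and the same count applies.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}
We now consider arbitrary deterministic algorithms. They know $g$ and the constants $L,\mu,\alpha,D,\rho$, and they have unlimited memory. They learn about $\V$ only from LMO calls in directions of their choice, and their output need not be feasible. Throughout this section,
\[
Q:=\frac{L^2}{\mu\alpha}\ge\gamma\ge1 .
\]

\begin{theorem}[Necessity of the second logarithm]\label{th:lower}
Let $\mu,\alpha\in(0,L]$, $0<\rho\le D/16$ and $0<\eps\le e^{-16}\rho^2/(DQ^6)$. Consider a deterministic algorithm that makes at most
\[
T\le\frac1{20000}\,\frac{L^2}{\mu\alpha}\,\frac{D^2}{\rho^2}\,\log^2\frac D\eps
\]
LMO calls. There is an instance satisfying Assumptions~\ref{as:op} and~\ref{as:face} on which its output is farther than $\eps$ from $x^*$. The operator is linear and the dimension is $\mathcal{O}(T+Q\log(D/\eps))$.
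\end{theorem}

For $\mu=L$ the operator in the proof is $g(x)=Lx$. This is a gradient, and it satisfies Assumption~\ref{as:op} for every smaller $\mu$ as well. Together with Theorem~\ref{th:upper}, this gives the following.

\begin{corollary}[Overall complexity]
Let $\rho\le D/16$. Let $N(\eps)$ be the least number of LMO calls with which a deterministic algorithm gets within $\eps$ of $x^*$ on all instances, in all dimensions, that satisfy Assumptions~\ref{as:op} and~\ref{as:face}. For all sufficiently small $\eps$,
\[
N(\eps)=\Theta\Bigl(\frac{L^2D^2}{\mu\alpha\rho^2}\log^2\frac D\eps\Bigr)
\]
with absolute constants. If $g$ is restricted to gradients and $\alpha\le\mu$, the corresponding number is $\Theta\bigl(\frac{LD^2}{\alpha\rho^2}\log^2\frac D\eps\bigr)$.
\end{corollary}

The proof uses a resisting oracle in the manner of \cite{NY}. The solution has about $Q\log(1/\eps)$ hidden coordinates of decreasing sizes $r_k$, which must be discovered in order. The oracle adds a new flat direction of unit length to each point it creates. We show that an algorithm needs about $\rho^{-2}\log(1/r_k)$ calls to cancel these directions well enough to reach the next coordinate.

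\begin{proof}[Proof of Theorem~\ref{th:lower}]
By scaling, take $L=1$ and $D=4$, so that $\rho\le1/4$ and $\alpha=\gamma/Q$. We may assume that exactly $T$ calls are made. We regard complex spaces as real ones, with $\ip{x}{y}$ the real part of the Hermitian product. Put
\[
g(x)=\omega x,\qquad\omega=\mu+\mathrm i\sqrt{1-\mu^2}.
\]
This operator is $1$-Lipschitz and $\mu$-strongly monotone.

\emph{Step 1: the base set.} Let $r_k=\rho Q^{-3}e^{-4k/Q}$, and let $m$ be the largest integer with $r_m>\eps$. With $\Lambda=\log(D/\eps)$, the bound on $\eps$ gives $\log(r_0/\eps)\ge\Lambda/2+8$. Hence
\begin{equation}\label{mbound}
m-1\ge\frac{Q\Lambda}{8},\qquad\text{and also}\qquad\sum_{j>k}r_j^2=\frac{r_k^2}{e^{8/Q}-1}\le\frac Q8r_k^2 .
\end{equation}
Let $\mathcal H=\C^{m+T}$ have the unitary basis $u_1,\dots,u_m,f_1,\dots,f_T$. Let $F$ be the complex span of the $f_t$, and let $E\supset F$ be the orthogonal complement of the \emph{real} span of the $u_k$. We write $c_F$ for the component of $c$ in $F$, and $c^{(k)}\in\C$ for its coordinate along $u_k$. Define
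\[
p_k=\sum_{j\le k}r_ju_j+\frac Q2r_ku_k\quad(1\le k<m),\qquad p_m=\sum_{j\le m}r_ju_j,\qquad x^*=\gamma\bar\omega\,p_m .
\]
Then $x^*_\perp=p_m$ and $c^*=g(x^*)=\gamma p_m\perp E$. By \eqref{mbound} with $k=0$, both $\|p_k\|$ and $\|x^*\|$ are at most $\rho$. With $B_E$ the unit ball of $E$ and $\rho_k=2\rho+r_k\le3\rho$, let
\[
\V_0=\operatorname{conv}\bigcup_{k=1}^m\,(p_k+\rho_kB_E).
\]
The final set will be $\V_T=\operatorname{conv}(\V_0\cup\{s_1,\dots,s_T\})$ for some points $s_t\in\V_0+f_t$.

Every such set satisfies the assumptions. It lies in the ball of radius $4\rho+1\le2$, and it contains $p_m+2\rho B_E\supset x^*+\rho B_E$. For $k<m$, \eqref{mbound} gives
\[
\ip{c^*}{p_k-p_m}\ge\gamma\Bigl(\frac Q2-\frac Q8\Bigr)r_k^2,\qquad\|p_k-p_m\|^2\le\Bigl(\frac{Q^2}4+\frac Q8\Bigr)r_k^2\le\frac{3Q^2}8r_k^2 .
\]
Thus $\ip{c^*}{x-x^*}\ge\alpha\|(x-x^*)_\perp\|^2$ on each $p_k+E$. By convexity this holds on $\operatorname{conv}\{p_k\}+E\supset\V_T$. In particular, $x^*$ solves the VIP.

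\emph{Step 2: the oracle.} Let $S_t$ be the complex span of $s_1,\dots,s_t$, with $S_0=\{0\}$. Suppose for now that the $t$-th query $c_t$ lies in $S_{t-1}$. Define the \emph{level} of call $t$ as the least $k$ that minimizes
\[
\phi_k=\ip{c_t}{p_k}-\rho_k\|(c_t)_E\| .
\]
For this $k$ put
\[
z_t=p_k-\rho_k\frac{(c_t)_E}{\|(c_t)_E\|},\qquad s_t=z_t+f_t ,
\]
where the fraction is zero if $(c_t)_E=0$. The point $z_t$ minimizes $\ip{c_t}{\cdot}$ over $\V_0$. The oracle returns the first minimizer of $\ip{c_t}{\cdot}$ among $s_1,\dots,s_t$.

By induction, $c_t$ and $z_t$ have zero coordinates along $f_t,\dots,f_T$. For $t'\ge t$ we therefore have $\ip{c_t}{s_{t'}}=\ip{c_t}{z_{t'}}\ge\ip{c_t}{z_t}=\ip{c_t}{s_t}$. So every answer is an exact minimizer over the final set $\V_T$.

\emph{Step 3: arbitrary queries.} Run the algorithm in $\C^{m+2T+1}$. We build a complex-linear isometry $J$ from $\mathcal H$ into this space, one dimension at a time. Before call $t$, the map $J$ is defined on $S_{t-1}$. Write the query as $Jc_t+w_t$ with $c_t\in S_{t-1}$ and $w_t\perp JS_{t-1}$. Form $s_t$ as in Step~2, and extend $J$ to $S_t$ with range orthogonal to $w_1,\dots,w_t$. Return the image under $J$ of the answer from Step~2.

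Write the output in the same way as $J\hat x+w_{T+1}$ with $\hat x\in S_T$. Then extend $J$ to $\mathcal H$ with range orthogonal to all the $w_t$; the dimension leaves room for this. Now $\ip{Jc_t+w_t}{Jx}=\ip{c_t}{x}$ for all $x\in\mathcal H$, so all answers are correct for $\V=J\V_T$. Since $J$ commutes with $g$, this instance satisfies the assumptions and has solution $Jx^*$. The error of the algorithm is at least $\|\hat x-x^*\|$.

\emph{Step 4: levels increase one at a time.} The first call has $c_1=0$ and level $1$. Suppose that the calls before $t$ have level at most $k<m$. By induction, every vector of $S_{t-1}$ has zero coordinates along $u_{k+1},\dots,u_m$. For $j>k$ it follows that
\[
\phi_j-\phi_k=-\frac Q2r_k\operatorname{Re}c_t^{(k)}+(r_k-r_j)\|(c_t)_E\| .
\]
This is nondecreasing in $j$, so call $t$ has level at most $k+1$. Moreover, $r_k-r_{k+1}\ge r_k/(2Q)$ and $\|(c_t)_E\|\ge\|(c_t)_F\|$. So level $k+1$ requires
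\begin{equation}\label{unlock}
|c_t^{(k)}|>Q^{-2}\|(c_t)_F\| .
\end{equation}

\emph{Step 5: the cost of one level.} Let $t_k$ be the first call of level $k$, and suppose that $t_{k+1}$ exists. The vectors $(s_t)_F$ form a triangular system with unit diagonal, so $c\mapsto c_F$ is injective on $S_t$. Let $\kappa_t\ge0$ be the least constant such that
\[
|c^{(k)}|\le\kappa_t\|c_F\|\qquad\text{for all }c\in S_t .
\]
Then $\kappa_{t_k-1}=0$. Fix $t$ with $t_k\le t<t_{k+1}$ and write $\kappa=\kappa_{t-1}$. Since $c_t\in S_{t-1}$, the definition of $z_t$ gives
\[
\|(z_t)_F\|\le3\rho,\qquad|z_t^{(k)}|\le2Qr_k+3\rho\kappa .
\]
Any $c\in S_t$ has the form $c'+\lambda s_t$ with $c'\in S_{t-1}$ and $\lambda\in\C$. Put $d=c'_F+\lambda(z_t)_F$, so that $\|c_F\|^2=\|d\|^2+|\lambda|^2$. Then
\[
|c^{(k)}|\le\kappa\|c'_F\|+|\lambda|\,|z_t^{(k)}|\le\kappa\|d\|+(6\rho\kappa+2Qr_k)|\lambda| .
\]
By the Cauchy--Schwarz inequality, $\kappa_t^2\le(1+72\rho^2)\kappa_{t-1}^2+8Q^2r_k^2$. Iterating this bound gives
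\[
\kappa_{t_{k+1}-1}^2\le\frac{Q^2r_k^2}{\rho^2}\,e^{72\rho^2(t_{k+1}-t_k)}=Q^{-4}\exp\Bigl(72\rho^2(t_{k+1}-t_k)-\frac{8k}Q\Bigr).
\]
By \eqref{unlock}, the left side exceeds $Q^{-4}$. Therefore $t_{k+1}-t_k>k/(9Q\rho^2)$.

\emph{Step 6: conclusion.} If some call had level $m$, then summing over $k<m$ and using \eqref{mbound} would give
\[
T\ge t_m>\frac{m(m-1)}{18Q\rho^2}\ge\frac{Q\Lambda^2}{1152\rho^2}=\frac{Q}{18432}\,\frac{D^2}{\rho^2}\,\Lambda^2 .
\]
This contradicts the bound on $T$. So all levels are below $m$, and $\hat x^{(m)}=0$. We conclude that $\|\hat x-x^*\|\ge|(x^*)^{(m)}|=\gamma r_m>\eps$.
\end{proof}

\section{Further Discussion, Limitations, and Future Directions}\label{sec:disc}
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item \textbf{Where the second logarithm comes from:} It appears only when flat and curved directions are both present. If $E=\{0\}$, the plain oracle satisfies \eqref{oracle} with $a=\alpha$, so Algorithm~\ref{alg:main} converges linearly. If $E=\R^n$, then $x^*$ is the zero of $g$ and can be approximated without the LMO. One call of Algorithm~\ref{alg:face} then supplies a nearby feasible point. In the mixed case, the loops of an algorithm can be rearranged, but by Theorem~\ref{th:lower} their total cost remains.

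\item \textbf{Variational inequalities versus minimization:} In the hard instance, the skew part of $g$ couples flat and curved directions. As a result $c^*=(L^2/\mu)x^*_\perp$, and the curved directions behave as in a minimization problem with smoothness $L^2/\mu$. This explains the extra factor $\gamma$, which is paid even when $g$ is known in full.

\item \textbf{Relation to prior works:} The dimension of the hard face grows as $\eps$ decreases. Theorem~\ref{th:lower} is therefore compatible with the dimension-dependent bound of \cite{HWP}. It also does not restrict methods that exploit a known set, such as \cite{Garber1,Garber2}. It shows that their linear rates cannot follow from LMO access and the constants in our assumptions alone.

\item \textbf{Limitations and future directions:}
\begin{itemize}
\item We did not optimize $P$, and its degree is large. The first term of \eqref{bound} dominates only at very high accuracy, and we make no claim of practical speed. The exact complexity at moderate accuracy remains open.
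\item Unlike \cite{RMG}, we assume that $g$ is defined outside $\V$ and evaluate it there, although the output is feasible. We do not know whether \eqref{bound} can be attained with feasible evaluations only.
\item The lower bound is for deterministic algorithms. Extending it to randomized ones would require a distribution of hard sets fixed in advance.
\end{itemize}
\end{enumerate}

\end{document}
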